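\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hpc}{\mathcal{H}}

\title{One Label at a Time: A Short Proof of the\\ Limits of Adaptation in Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multitask learner receives datasets from many sources and is usually not told which of them are informative. The main theorem of \citet{hx} says that such a learner cannot attain the minimax rate, however many samples each source provides.

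We give a short, elementary proof of this theorem, with the same hypotheses, the same rate, and a constant that depends only on the noise parameters. We reveal the labels one at a time and use Bayes' rule to bound the bias of each. No mixture likelihood has to be computed. The argument also repairs an estimate in the original proof that is not uniform in the sample size, and it shows that polynomially many tasks already prevent adaptation.
\end{abstract}

\section{Introduction}
In multitask learning, data from $N$ sources, with $n$ samples each, are combined to learn a classifier for a target distribution. Even when all sources share an optimal classifier, some may say far more about it than others. A learner that knows which sources are good can discard the rest. The question of adaptivity is whether the same rate can be reached from the data alone.

\citet{hk} gave a negative answer when $n<2/\beta-1$, where $\beta$ is the exponent in the Bernstein class condition. Theorem~5.2 of \citet{hx} removes the restriction on $n$. Its proof, the only one we know, writes out the likelihoods of two mixtures and splits their log-ratio into several terms. It evaluates three double binomial sums to estimate these terms, and then controls the random number of good sources separately.

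Our proof rests on one observation. Given all the instances and the labels seen so far, the next label is a single coin. Its bias is determined by the posterior probability that its source is good, and that probability has a simple bound valid for every history. Adding up the squared biases then amounts to summing an exponential series. The number of good sources is fixed throughout, so no concentration inequality is needed.

\subsection{Related Works}
The multitask model and its minimax rates are due to \citet{hk}, as is the use of randomly placed good sources to obtain lower bounds in this model. The hard instance, its parameters, and the plan of bounding a KL divergence between the two signs come from \citet{hx}. What is new here is the way that divergence is bounded. No result of either paper is used in our proofs.

The tools are classical: two-point testing in the form of \citet{bh}, the chain rule for KL divergence, and a switching argument on subsets. The chain rule has been applied to hidden-subset problems before, for example to planted cliques by \citet{steinhardt}. The laws we compare are permutation mixtures, for which \citet{hnw} develop general $\chi^2$ bounds. Lower bounds for estimation with unknown informative sources appear in \citet{ly} and \citet{cm}.

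\subsection{Organization}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} recalls the hard instance and explains our approach. Section~\ref{sec:imp} states the theorem and the two lemmas behind it, and Section~\ref{sec:disc} discusses the number of tasks. The whole proof of the theorem is in Appendix~\ref{app:proof}. Two complementary upper bounds are proved in Appendix~\ref{app:add}, and Appendix~\ref{app:tech} records the textbook facts we use.

\section{Preliminaries}\label{sec:prelim}
As in \citet{hx}, there are two instances $x_0,x_1$ and two classifiers. We use labels $\pm1$ and write $\hpc=\{h_{+},h_{-}\}$, where $h_\sigma(x_0)=1$ and $h_\sigma(x_1)=\sigma$. The excess risk of $h$ under a distribution $P$ is $\ex_P(h)=P(h(X)\ne Y)-\min_{h'\in\hpc}P(h'(X)\ne Y)$. Fix $\beta\in(0,1)$ and $C_\beta,C_\rho\ge2$.

\begin{definition}[\textbf{Bernstein class condition}]
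A distribution $P$ with optimal classifier $h^*$ satisfies this condition if $P(h(X)\ne h^*(X))\le C_\beta\,\ex_P(h)^\beta$ for every $h\in\hpc$.
\end{definition}

\begin{definition}[\textbf{Transfer exponent}]
A source $P$ has transfer exponent $\rho$ to a target $\D$ if $\ex_\D(h)\le C_\rho\,\ex_P(h)^{1/\rho}$ for every $h\in\hpc$.
\end{definition}

A \emph{multitask model} consists of a target $\D$ and $N$ sources, all sharing an optimal classifier and satisfying the Bernstein class condition. The data $Z=(Z_1,\dots,Z_N)$ are independent datasets, with $Z_i$ consisting of $n$ i.i.d.\ examples from source $i$. An \emph{adaptive algorithm} $\A$ is a possibly randomized map from $Z$ to $\hpc$. Our lower bounds hold even if $\A$ knows every numerical parameter below.

For $0<\delta\le u\le1$, let $D_\sigma(u,\delta)$ be the following distribution. With probability $1-u$ it produces $(x_0,1)$. Otherwise it produces $x_1$, with a label of mean $\sigma\delta/u$. Its optimal classifier is $h_\sigma$, and the excess risk of $h_{-\sigma}$ is $\delta$. It therefore satisfies the Bernstein class condition exactly when $u\le C_\beta\delta^\beta$.

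\section{Main Results}\label{sec:main}
\subsection{Background}\label{sec:background}
\citet{hx} set
\begin{equation}\label{eq:eps}
\epsilon=(n\sqrt N)^{-1/(2-\beta)},\qquad \epsilon_0=(nN)^{-1/(2-\beta)},\qquad \bar p=C_\beta\epsilon^\beta,\qquad q=C_\beta\epsilon_0^\beta,
\end{equation}
and assume
\begin{equation}\label{eq:hyp}
N\ge n^{n\beta/(1-\beta)},\qquad t^*=\sqrt{N\,n^{n\beta/(2-\beta)}}.
\end{equation}
It is understood that $\bar p\le1$, so that the following distributions exist. The target and $t^*$ \emph{fair} sources have distribution $P=D_\sigma(\bar p,\epsilon)$. The remaining \emph{noisy} sources have distribution $Q=D_\sigma(q,\epsilon_0)$. The respective transfer exponents are $1$ and $\rho_Q=\log\epsilon_0/\log\epsilon$.

Their theorem asserts that every adaptive algorithm has worst-case risk $\Omega(\epsilon)$. A learner that knows the transfer exponents achieves $O((nt^*)^{-1/(2-\beta)})$; see Lemma~\ref{lem:oracle}. The ratio of the two rates is $(t^*/\sqrt N)^{1/(2-\beta)}$, which tends to infinity with $n$.

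This ratio depends on $n$ alone, so it matters that the constant in $\Omega(\epsilon)$ does not. Here the original argument needs a repair. In their Appendix~C, the quantity $(\sum_zP(z)^2/Q(z))^n$ is estimated as $O(n^{-n\beta/(2-\beta)})$, whereas it is at least $1$ by Cauchy--Schwarz. For $\beta\le1/2$ and the smallest permitted $N$, the instance itself becomes learnable as $n$ grows (Theorem~\ref{thm:easy}). We recover a uniform constant by allowing the fair sources to put less mass on $x_1$. This changes neither the target, nor any excess risk, nor any transfer exponent.

\subsection{Our Approach}
The unusual-looking assumption \eqref{eq:hyp} has a simple meaning. Since $\epsilon/\epsilon_0=N^{1/(4-2\beta)}$, it says exactly that
\begin{equation}\label{eq:signal}
\frac{t^*\epsilon}{N\epsilon_0}=\left(\frac{n^{n\beta}}{N^{1-\beta}}\right)^{1/(4-2\beta)}\le1 .
\end{equation}
In words, the fair sources together carry no more signal than $N$ noisy ones. The latter supply about $nNq$ labels at $x_1$, each of bias $b=\epsilon_0/q$. These are too few to determine $\sigma$, because $nNqb^2=1/C_\beta$. To a learner who cannot locate the fair sources, we show that the label of a source containing $x_1$ once still has bias $O(b)$. Sources containing $x_1$ more often give the higher terms of an exponential series.

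\section{Impossibility of Adaptation}\label{sec:imp}
\subsection{Formalization}
Let $1\le t\le N$ be an integer. Let $\M$ be the class of multitask models in which some $t$ sources have transfer exponent $1$ and the others have transfer exponent $\rho_Q$. For a sign $\sigma$, a set $I\subseteq[N]$ of size $t$, and $p\in[\epsilon,\bar p]$, define $\Pi(\sigma,I,p)\in\M$ by
\begin{itemize}
\item \textbf{Target:} $\D=D_\sigma(\bar p,\epsilon)$.
\item \textbf{Fair sources} ($i\in I$): $D_\sigma(p,\epsilon)$, whose labels at $x_1$ have bias $a=\epsilon/p$.
\item \textbf{Noisy sources} ($i\notin I$): $D_\sigma(q,\epsilon_0)$, whose labels at $x_1$ have bias $b=\epsilon_0/q$.
\end{itemize}
The instance of \citet{hx} is the case $p=\bar p$. Write
\[
R(p)=\inf_{\A}\ \max_{\sigma,\ |I|=t}\ \E_{\Pi(\sigma,I,p)}\big[\ex_\D(\A(Z))\big],\qquad \alpha=\frac tN,\qquad r=\frac{t\epsilon}{N\epsilon_0}.
\]

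\subsection{The No-free-lunch Theorem}
\begin{theorem}[\textbf{Adaptivity is impossible}]\label{thm:main}
There is a constant $c>0$, depending only on $\beta$ and $C_\beta$, such that the following holds. Let $n\ge1$, assume \eqref{eq:eps} and \eqref{eq:hyp}, and let $t$ be $t^*$ rounded up or down.
\begin{enumerate}
\item[(a)] $R(p)\ge c\,\epsilon$ for some $p\in[\epsilon,\bar p]$. Hence every adaptive algorithm $\A$ satisfies
\[
\sup_{\Pi\in\M}\E_\Pi\big[\ex_\D(\A(Z))\big]\ \ge\ c\,\big(n\sqrt N\big)^{-1/(2-\beta)} .
\]
\item[(b)] On the original instance, $R(\bar p)\ge c_n\epsilon$, where $c_n>0$ depends only on $n,\beta,C_\beta$. If $\beta>1/2$, or if $N\ge(2n)^{n\beta/(1-\beta)}$, then $R(\bar p)\ge c\,\epsilon$.
\end{enumerate}
\end{theorem}

Both parts follow from the same two lemmas. Choose $I$ uniformly among the subsets of $[N]$ of size $t$, draw $Z$ from $\Pi(\sigma,I,p)$, and let $\PP_\sigma$ be the resulting law of $Z$. Let $k_i$ be the number of occurrences of $x_1$ in $Z_i$. The lemmas hold for any $t$, under the condition
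\begin{equation}\label{eq:small}
q\le p\le\frac1{2n},\qquad b\le a\le\frac1{2n}.
\end{equation}

\begin{lemma}[\textbf{Posterior bound}]\label{lem:post}
Assume \eqref{eq:small}. Under either sign, condition on the values of all the instances and of any subset of the labels at $x_1$. Then the conditional probability $\pi_i$ that $i\in I$ is at most $w_{k_i}$, where
\[
w_k=\min\{1,\ 4\alpha(p/q)^k\}.
\]
\end{lemma}

\begin{lemma}[\textbf{Divergence bound}]\label{lem:kl}
Assume \eqref{eq:small}. Then
\[
\KL(\PP_+\|\PP_-)\ \le\ 6(1+r)+110\min\big\{r^2e^{np^2/q},\ \ r^2+tn^2\epsilon^2\big\}.
\]
\end{lemma}

By \eqref{eq:signal}, $r\le2$ in the setting of the theorem. What remains is to substitute $p=\bar p/\sqrt n$ for part (a) and $p=\bar p$ for part (b).

\subsection{The Original Instance Is Sometimes Learnable}
The case distinction in Theorem~\ref{thm:main}(b) cannot be dropped.

\begin{theorem}\label{thm:easy}
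Let $\beta\le1/2$, $N=\lceil n^{n\beta/(1-\beta)}\rceil$, and let $t$ be $t^*$ rounded up or down. Then $R(\bar p)/\epsilon\to0$ as $n\to\infty$.
\end{theorem}

The successful learner takes a majority vote over the sources in which $x_1$ appears exactly twice.

\section{Discussion and Future Research}\label{sec:disc}
\paragraph{Polynomially Many Tasks.}
\citet{hx} ask whether adaptation can fail when $N$ is only polynomial in $n$. It can. Replace \eqref{eq:hyp} by
\begin{equation}\label{eq:poly}
N^{\beta(1-\beta)/4}\ge2C_\beta n^2,
\end{equation}
and take $t=\lceil N\epsilon_0/\epsilon\rceil$. The proof of Theorem~\ref{thm:main}(a) uses only \eqref{eq:poly} and $r\le2$, so every adaptive algorithm still has worst-case risk at least $c\,\epsilon$. Since $t/\sqrt N\ge N^{(1-\beta)/(4-2\beta)}$, the informed learner of Lemma~\ref{lem:oracle} has risk $O\big(\epsilon\,N^{-(1-\beta)/(2(2-\beta)^2)}\big)$.

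\paragraph{Optimal Adaptivity.}
Our argument treats two types of sources. The optimal adaptive rate for a general list of transfer exponents, also asked for by \citet{hx}, is not determined here.

\begin{question}
Does a posterior bound for many types of sources give the optimal adaptive rate for every list of transfer exponents?
\end{question}

\appendix

\section{Missing proofs from Section~\ref{sec:imp}}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Let $L_j$ be the likelihood ratio, fair to noisy, of the revealed part of $Z_j$. It equals $(p/q)^{k_j}$ times one factor for each of the $n$ examples. The factor is $\frac{1-p}{1-q}$ at $x_0$, it is $\frac{1+\sigma ya}{1+\sigma yb}$ at $x_1$ with a revealed label $y$, and it is $1$ otherwise. By \eqref{eq:small}, each factor lies in $[1-\frac1{2n},1+\frac1{2n}]$, so their product lies in $[\frac12,2]$. As $p\ge q$, we get $L_i/L_j\le4(p/q)^{k_i}$ for every $j$.

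By Bayes' rule, the conditional probability that $I=S$ is proportional to $\prod_{j\in S}L_j$. Exchanging $i$ and $j$ maps the sets containing $i$ bijectively onto the sets containing $j$, and it divides this weight by either $1$ or $L_i/L_j$. Hence $\pi_i\le4(p/q)^{k_i}\pi_j$. Average over $j\in[N]$ and use $\sum_j\pi_j=t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
The instances have the same law under both signs, and the labels at $x_0$ are constant. Reveal all the instances, and then reveal the labels at $x_1$ one at a time. Under sign $\sigma$, given everything revealed so far, a new label from source $i$ has mean $\sigma(b+(a-b)\pi_i)$, where $\pi_i$ is the current posterior under that sign. In absolute value this is at most $1/2$, and by Lemma~\ref{lem:post} it is at most $b+aw_{k_i}$.

By $\log x\le x-1$, the KL divergence between $\pm1$ coins with means $u$ and $v$ is at most $(u-v)^2/(1-v^2)$. So this label contributes at most $\frac{16}3(b+aw_{k_i})^2\le11(b^2+a^2w_{k_i}^2)$ to the chain rule (Lemma~\ref{lem:chain}). All the $k_i$ have the law of $K=k_1$, and therefore
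\begin{equation}\label{eq:chain}
\KL(\PP_+\|\PP_-)\le11\big(Nb^2\,\E[K]+Na^2\,\E[Kw_K^2]\big).
\end{equation}

The definitions give $nNqb^2=1/C_\beta\le1/2$ and $\alpha pa=rqb$. Since $b\le a$, we have $\alpha p\le rq$. Thus the first term satisfies
\[
Nb^2\,\E[K]\le nNb^2(q+\alpha p)\le(1+r)/2 .
\]
For the second term, $\Pr(K=k)\le\frac{n^k}{k!}(q^k+\alpha p^k)$ and $w_k(q^k+\alpha p^k)\le5\alpha p^k$. Hence
\[
Na^2\,\E[Kw_K^2]\le5nN\alpha pa^2\sum_{k\ge0}\frac{(np)^k}{k!}\,w_{k+1}.
\]
Using $w_{k+1}\le4\alpha(p/q)^{k+1}$, the series is at most $(4\alpha p/q)\,e^{np^2/q}$. Using instead $w_{k+1}\le1$ for $k\ge1$, it is at most $4\alpha p/q+e^{np}-1\le4\alpha p/q+2np$. Finally,
\[
5nN\alpha pa^2\cdot\frac{4\alpha p}q=20r^2\,nNqb^2\le10r^2,\qquad 5nN\alpha pa^2\cdot2np=10\,tn^2\epsilon^2 .
\]
Substituting into \eqref{eq:chain} gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
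A wrong output has excess risk $\epsilon$, and a maximum over $(\sigma,I)$ is at least the average. So Lemma~\ref{lem:bh} gives
\[
R(p)\ge\tfrac14\,\epsilon\,\exp\big(-\KL(\PP_+\|\PP_-)\big),
\]
and it suffices to bound the divergence. By \eqref{eq:signal}, $1\le t^*\le N$. Hence $t\le2t^*$ and $r\le2$.

Only finitely many pairs $(n,N)$ satisfy \eqref{eq:hyp} but not \eqref{eq:poly}. For these take $p=\bar p$. Then $a,b\le1/2$, so $\PP_+$ and $\PP_-$ have the same support and finite divergence, which we absorb into the constants. We may therefore assume \eqref{eq:poly}.

Since $\epsilon$ and $\epsilon_0/\epsilon$ are at most $N^{-1/4}$, each of $\bar p$, $q/\bar p$ and $\epsilon/\bar p$ is at most $C_\beta N^{-\beta(1-\beta)/4}\le1/(2n^2)$. Also $b=\epsilon_0^{1-\beta}/C_\beta\le\epsilon/\bar p$. So both $p=\bar p$ and $p=\bar p/\sqrt n$ lie in $[\epsilon,\bar p]$ and satisfy \eqref{eq:small}, and Lemma~\ref{lem:kl} applies. With $\gamma=\frac{2-2\beta}{2-\beta}\in(0,1)$, the definitions \eqref{eq:eps} give
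\begin{equation}\label{eq:two}
n\bar p^2/q=C_\beta n^\gamma,\qquad tn^2\epsilon^2=r\,n^\gamma N^{(1-2\beta)/(4-2\beta)} .
\end{equation}

(a) Take $p=\bar p/\sqrt n$. Then $np^2/q\le C_\beta$, so the divergence is at most $18+440e^{C_\beta}$.

(b) Take $p=\bar p$. The divergence is at most $18+440e^{C_\beta n^\gamma}$, which gives $c_n$. If $\beta>1/2$, then $tn^2\epsilon^2$ is bounded uniformly in $n$ and $N$, by \eqref{eq:two} and \eqref{eq:hyp}. If $N\ge(2n)^{n\beta/(1-\beta)}$, then \eqref{eq:signal} gives $r^2\le4\cdot2^{-n\beta/(2-\beta)}$, so $r^2e^{C_\beta n^\gamma}$ is bounded uniformly because $\gamma<1$.
\end{proof}

\section{Additional Results}\label{app:add}
The two upper bounds below are not used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[\textbf{Informed learner}]\label{lem:oracle}
In any multitask model, a learner that is shown $t$ sources with transfer exponent $1$ can achieve expected excess risk at most $C_\rho\,(C_\beta/(nt))^{1/(2-\beta)}$.
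\end{lemma}

\begin{proof}
Let $h_\sigma$ be the shared optimal classifier, and write $\ex_\D(h_{-\sigma})=C_\rho\delta$. We may assume $\delta>0$. On each of the $t$ sources, $h_{-\sigma}$ has excess risk $\delta_i\ge\delta$, and $x_1$ has mass at most $C_\beta\delta_i^\beta\le C_\beta\delta^{\beta-1}\delta_i$. Predict the sign of the sum of their labels at $x_1$. This sum has mean $\sigma n\sum_i\delta_i$ and variance at most $C_\beta\delta^{\beta-1}n\sum_i\delta_i$. Put $x=C_\beta/(nt\delta^{2-\beta})$. By Chebyshev's inequality, the error probability is at most $\min\{1,x\}\le x^{1/(2-\beta)}$. Multiply by $C_\rho\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Here $p=\bar p$, and as $n\to\infty$ we have $np\to0$ and $r\to1$. Let $T$ be the sum of the labels at $x_1$ over all sources with $k_i=2$, and predict the sign of $T$. A fair source has $k_i=2$ with probability $u=\Theta(n^2p^2)$, and a noisy source with probability at most $n^2q^2$. For every $\sigma$ and $I$, we thus have $\sigma\E[T]\ge2atu$ and $\mathrm{Var}(T)\le4(tu+Nn^2q^2)$. By Chebyshev's inequality, the error probability is
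\[
O\left(\frac1{tn^2\epsilon^2}+\frac{Nq^2}{(t\epsilon)^2n^2p^2}\right).
\]
By \eqref{eq:two} and $\beta\le1/2$, the first term is at most $r^{-1}n^{-\gamma}$. Since $t\epsilon=rN\epsilon_0$ and $q=C_\beta nN\epsilon_0^2$, the second equals $C_\beta q/(r^2np^2)=r^{-2}n^{-\gamma}$. Hence $R(\bar p)=O(n^{-\gamma}\epsilon)$.
\end{proof}

\section{Technical lemmas}\label{app:tech}
Below, $\mu$ and $\nu$ are distributions with the same finite support, and logarithms are natural.

\begin{lemma}[\textbf{Chain rule}; {\citealp[Theorem 2.5.3]{ct}}]\label{lem:chain}
If $\mu$ and $\nu$ are laws of $(V_1,\dots,V_m)$, then
\[
\KL(\mu\|\nu)=\sum_{\ell=1}^m\E_\mu\Big[\KL\big(\mu(V_\ell\in\cdot\mid V_{<\ell})\,\big\|\,\nu(V_\ell\in\cdot\mid V_{<\ell})\big)\Big].
\]
\end{lemma}

\begin{lemma}[\textbf{Bretagnolle--Huber inequality}; see {\citealp[Theorem 14.2]{ls}}]\label{lem:bh}
For every event $F$,
\[
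\mu(F)+\nu(F^c)\ge\tfrac12\exp\big(-\KL(\mu\|\nu)\big).
\]
By averaging over the random seed, the same bound holds for the sum of the two error probabilities of any randomized test.
\end{lemma}

\end{document}
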